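# Can exact minimization or tuning protect deep ReLU networks from heavy-tailed noise?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan, Gu and Zhou (2024) derived the convergence rate of Huber regression over deep ReLU networks under a $p$-th moment condition. Their matching lower bound exhibits one bad approximate minimizer for each fixed tuning, and they left the exact minimizer open. We prove the lower bound for every minimizer, exact or approximate, and for every $p>1$. Moreover, a single distribution defeats all widths, depths and standard smooth robust losses at once, so data-driven tuning cannot improve the exponent. For the uniform design, the results cover non-interpolating networks whose depth diverges and is $n^{o(1)}$. For a design that is uniform on a grid, the rate bound covers all widths and depths above a constant. The proof shows that a minimizer must store the locations of outliers coarsely, and therefore fits them with wide spikes.

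**Keywords:** Robustness, Heavy tails, Empirical risk minimization, Lower bounds, ReLU networks.

## 1 Introduction

Let $(X_i,Y_i)_{i\le n}$ be independent observations from the model $Y=f_0(X)+\varepsilon$, with $X\in[0,1]^d$ and $\mathbb E[\varepsilon\mid X]=0$. Suppose that $f_0$ is a composition of smooth functions with dimension-adjusted smoothness $\gamma$. Under Gaussian noise, least squares over deep ReLU networks attains the minimax rate $n^{-\gamma/(2\gamma+1)}$ up to logarithms (Schmidt-Hieber, 2020; Kohler and Langer, 2021).

Fan, Gu and Zhou (2024), henceforth FGZ, assumed only a bounded conditional $p$-th moment with $p\ge2$. They showed that a well-tuned Huber estimator attains, up to logarithms,

$$
\delta_n=n^{-\frac{\gamma\nu^*}{2\gamma+\nu^*}},\qquad \nu^*=1-\frac1{2p-1},\tag{1.1}
$$

and that least squares attains the same expression with $\nu^\dagger=1-1/p$ in place of $\nu^*$. Their Theorem 4.1 is the converse: for each width, depth and Huber parameter, there is a distribution under which *some approximate* minimizer has at least this error.

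That converse does not bound the error of the estimator itself. In the example behind its stochastic term, the set of approximate minimizers contains the bad network, but it also contains $f_0$. FGZ expect this limitation to be technical; see the remark after their Proposition 4.1. Their hard distribution also changes with the tuning, so it says nothing about procedures such as cross-validation. We therefore ask:

> *Can one beat (1.1) by minimizing exactly, by tuning on the data, or by using another robust loss?*

### 1.1 Related Works

**Heavy-tailed nonparametric regression.** Han and Wellner (2019) and Kuchibhotla and Patra (2022) bound the error of least squares under moment conditions and construct special classes on which it is slow. Li and Neykov (2026) attain the Gaussian minimax rate under finite variance on star-shaped classes with known design. Their estimator is not an empirical risk minimizer.

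**Robust ReLU regression.** Ding, Li and Xue (2025) extend the upper bound of FGZ to infinite variance and sharpen its deviation probabilities. For sharpness they refer to the lower bound of FGZ, which is the closest earlier result to ours.

**Storage in networks.** We use the region counting and bit extraction of Bartlett, Maiorov and Meir (1998) and Bartlett et al. (2019), and the sawtooth maps of Telgarsky (2016). Related constructions appear in Lu et al. (2021), Vardi, Yehudai and Shamir (2022), Yang and Yang (2026) and Nagler (2026). The principle that storing a sparse set in limited memory forces false positives is due to Carter et al. (1978). Guo and Li (2026) apply it to language models.

### 1.2 Our contributions

**Every minimizer.** Theorem 3.1 proves the three-term lower bound of FGZ, under their uniform design, for all minimizers. The loss is polylogarithmic for depths between $\log n$ and any power of $\log n$.

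**One distribution for all tunings.** Theorem 3.2 gives one distribution under which the lower bound (1.1) holds simultaneously over architectures and losses. The losses include the squared, Huber, Catoni, Cauchy and Tukey losses.

**All architectures.** The upper bound of FGZ allows any design. For a grid design, Theorem 3.3 removes all upper limits on width and depth.

One case remains open: under the uniform design we do not obtain the sharp exponent at fixed or polynomially growing depth.

### 1.3 Organization

Section 2 defines the estimators. Section 3 states the theorems and their ingredients, and Section 4 concludes. Appendices A and B contain the proofs.

### 1.4 Notations

The law of $X$ is $\mu$, and $\|\cdot\|_r$ is the norm of $L_r(\mu)$. We write $\sigma(x)=x_+$, and $T_a$ for truncation to $[-a,a]$. Constants depend only on the parameters $p,\beta,d^*,d,B$ of Section 2 unless we say otherwise, and $C$ may change from line to line. All statements assume that $n$ exceeds such a constant. Results of FGZ are numbered as in their arXiv version.

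## 2 Setup and Methodology

Fix $p>1$, $\beta\ge1$ and $1\le d^*\le d$, and put $\gamma=\beta/d^*$. Let $\mathcal C$ consist of the $(\beta,1)$-smooth functions of the first $d^*$ coordinates that are bounded by $1/2$. Here $(\beta,1)$-smooth means that the derivatives of order $\lceil\beta\rceil-1$ are Hölder with exponent $\beta+1-\lceil\beta\rceil$ and constant 1. A hierarchical composition model whose least smooth component has parameters $(\beta,d^*)$ contains $\mathcal C$, so our lower bounds apply to it.

We call $(f_0,\varepsilon)$ *admissible* if $f_0\in\mathcal C$, $\varepsilon$ is independent of $X$, $\mathbb E\varepsilon=0$ and $\mathbb E|\varepsilon|^p\le1$.

**Condition 1 (Loss).** The loss $\ell(y,u)$ is differentiable in $u\in[-1,1]$, and $\psi=-\partial_u\ell$ is 1-Lipschitz in each argument. For $|y|\le1/2$ and $|u|\le1$,

$$
|\psi(y,u)-(y-u)|\le B(y-u)^2,\qquad \ell(y,u)-\ell(y,y)\ge (y-u)^2/B .
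$$

Convexity is not required. The Huber loss has $\psi(y,u)=T_\tau(y-u)$, and $\tau=\infty$ gives least squares. We fix $B$ large enough that Condition 1 holds for this loss with every $\tau\ge1$. A sufficiently large absolute $B$ also covers the pseudo-Huber, Catoni, Cauchy and Tukey losses with any scale $\tau\ge1$, and the truncated-response loss $(T_\tau y-u)^2/2$.

Let $\mathcal G(N,L)$ be the class of fully connected ReLU networks with $L$ hidden layers of width $N$ and unrestricted weights. Smaller networks belong to it by padding. Set $\mathcal F(N,L)=T_1\mathcal G(N,L)$ and $V=(NL)^2/n$. With $\hat{\mathcal R}(f)=n^{-1}\sum_i\ell(Y_i,f(X_i))$, define

$$
\mathcal S_{\ell,N,L}(\delta)=\Big\{f\in\mathcal F(N,L):\ \hat{\mathcal R}(f)\le\inf_{g\in\mathcal F(N,L)}\hat{\mathcal R}(g)+\delta^2\Big\}.
$$

This set, often written $\mathcal S(\delta)$, contains every exact minimizer. For $\Lambda>1$, put

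$$
\mathcal A_n(\Lambda,c)=\big\{(N,L):\ Ln^{1/L}\le\Lambda,\ \ V\le\Lambda^{-c}\big\}.
$$

If this set is nonempty, then $e\log n\le\Lambda\le n^{1/c}$. The choice $\Lambda=e(\log n)^a$ admits all depths $\log n\le L\le(\log n)^a$. The choice $\Lambda=n^\eta$ admits all depths $2/\eta\le L\le n^{\eta/2}$.

## 3 Lower Bounds under Heavy-tailed Noise

### 3.1 Main results

**Theorem 3.1 (A generic lower bound for every Huber minimizer).** *Let $X$ be uniform on $[0,1]^d$. There is a constant $c$ with the following property. Let $(N,L)\in\mathcal A_n(\Lambda,c)$, let $\ell$ be the Huber loss with $\tau\in[1,\infty]$, and put*

$$
\delta=\Lambda^{-c}\Big\{(NL)^{-2\gamma}\ \vee\ \tau^{1-p}\ \vee\ \sqrt{V(\tau\wedge V^{-1/p})}\Big\}.\tag{3.1}
$$

*Then, for some admissible $(f_0,\varepsilon)$,*

$$
\mathbb P\big\{\|f-f_0\|_2\ge\delta\ \text{ for all } f\in\mathcal S_{\ell,N,L}(\delta)\big\}\ge1-1/n .
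$$

The three terms are the approximation error, bias and stochastic error in the upper bound of FGZ (their Theorem 3.1). Taking $\tau=\infty$ shows that every least squares fit has worst-case error at least $\Lambda^{-c}n^{-\gamma\nu^\dagger/(2\gamma+\nu^\dagger)}$.

**Theorem 3.2 (One distribution for all losses and tunings).** *Let $X$ be uniform on $[0,1]^d$. There is a constant $c$ such that, for each $n$ and $\Lambda$, some admissible $(f_0,\varepsilon)$ has the following property with probability at least $1-1/n$. For all $\ell$ satisfying Condition 1, all $(N,L)\in\mathcal A_n(\Lambda,c)$ and all $f\in\mathcal S_{\ell,N,L}(\Lambda^{-c}\delta_n)$,*

$$
\|f-f_0\|_2\ge\Lambda^{-c}\delta_n .
$$

**Theorem 3.3 (All architectures).** *There is a constant $c$ such that, for each $n$, some design that is uniform on a regular grid and some admissible $(f_0,\varepsilon)$ have the following property with probability at least $1-1/n$. For all $\ell$ satisfying Condition 1, all $N,L\ge c$ and all $f\in\mathcal S_{\ell,N,L}((\log n)^{-c}\delta_n)$,*

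$$
\|f-f_0\|_2\ge(\log n)^{-c}\delta_n .
$$

In the last two theorems, $(\ell,N,L)$ may be chosen after seeing the data, even by an oracle that knows $f_0$.

**Remark 3.1.** The rate $\delta_n$ is also attained for $1<p<2$. Clipping the noise at $\tau+2$ changes the Huber objective by a constant. It moves the regression function by at most $\tau^{1-p}$ and leaves a variance of order $\tau^{2-p}$. Theorem 3.1 of FGZ, applied with two moments, then gives the same bias $\tau^{1-p}$ and stochastic error $\sqrt{V\tau}$, up to logarithms.

**Remark 3.2.** The uniform design needs some size restriction. If $N^2\gg n$, adding very narrow spikes at the sample points to a good approximation of $f_0$ produces an accurate exact minimizer.

### 3.2 Insights from the lower bound analysis

From now on $\Lambda\ge e\log n$, so constants can be absorbed into powers of $\Lambda$.

**Approximation error.** In a *grid design of order $G$*, the first $d^*$ coordinates are independent and uniform on the midpoints of $4GG'$ equal subintervals of $[0,1]$, for some integer $G'\ge1$. The other coordinates are zero.

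**Proposition 3.1.** *There is a constant $c_0\in(0,1/2]$ with the following property. Let $m=G^{d^*}\le n^2$ and $h=c_0m^{-\gamma}$, and let $\mu$ be uniform or a grid design of order $G$. Then some $f_0\in\mathcal C$ with $\|f_0\|_\infty\le h$ satisfies $\|f-f_0\|_2\ge2^{-d^*-2}h$ for all $f\in\mathcal F(N,L)$ with $(NL)^2\le\Lambda^{-2}m$.*

**Statistical error.** Like FGZ, we use rare large outliers. Let

$$
\varepsilon_i=t(\xi_i-q),\qquad \xi_i\sim\mathrm{Bernoulli}(q),\qquad b=qt,\qquad\theta=\Lambda^{-7}.
$$

The moment bound holds if $2qt^p\le1$. We assume

$$
t\ge\Lambda^{12},\qquad b\le\Lambda^{-8},\qquad qn\ge\Lambda^{16},\qquad\|f_0\|_\infty\le\theta b.\tag{3.2}
$$

The loss enters mainly through $s=\psi(t,0)$, which satisfies $|s|\le t$. The next two propositions concern the uniform design. Both hold on one event of probability at least $1-1/n$, which does not depend on $(\ell,N,L)$.

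**Proposition 3.2 (Wide spikes).** *For each $\zeta>0$ there is a constant $c_1$ such that the following holds for large $n$. Suppose that $Ln^{1/L}\le\Lambda\le n^{1/c_1}$ and*

$$
N\ge n^\zeta,\qquad s>t/4,\qquad V\le\Lambda^{-3}q,\qquad b^2\vee\delta^2\le\Lambda^{-3}Vt .
$$

*Then every $f\in\mathcal S(\delta)$ satisfies $\|f\|_2^2\ge\Lambda^{-c_1}Vt$.*

Informally, a spike that covers one outlier and $w$ other observations gains about $t$ in total loss and costs about $w$. Its location takes about $\log\{1/(qw)\}$ nats to store. Widening the spikes therefore lets the network fit more outliers, and this pays until $w$ is nearly $t$.

**Bias.** The fit is biased if the loss discounts the outliers. It is also biased if the network isolates a noticeable share of them, because isolated outliers no longer pull on the rest of the fit.

**Proposition 3.3.** *Let $2\le L\le\Lambda$ and $V\le\Lambda^{-3}$. If $s\le t/4$ or $V>\Lambda^{-3}q$, then every $f\in\mathcal S(\theta b)$ satisfies $\|f\|_2\ge2\theta b$.*

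### 3.3 Revisiting neural network approximation

The storage costs of narrow and wide spikes differ only by a constant factor. Proposition 3.2 thus needs a counting bound and a construction with the same leading term. The following tools track constants in the techniques credited in Section 1.1. Let $\Pi_{N,L}$ be the growth function of the sets $\{g>0\}$, $g\in\mathcal G(N,L)$.

**Lemma 3.1.** *For $N\ge d$ and $W=N(N+1)(L+1)$,*

$$
\log\Pi_{N,L}(m)\le\tfrac12WL\log\{50N(L+1)\}+W\log\{50(L+1)(NL+1)(2m+1)\}.
$$

**Lemma 3.2.** *Let $N$ exceed an absolute constant, let $16\le L\le N^{1/3}$, and let $K\ge2$ be an integer. Put*

$$
R=\lfloor N/\log N\rfloor,\qquad M=N-R-32,\qquad Q=\Big\lceil\frac{M^2(L-15)^2\log R}{2\log K}\Big\rceil .
$$

*Let $x_i\in[i,i+1)$ for $0\le i<Q$, and let $\mathcal X\subset[0,\infty)$ be a finite set containing these points. Then some univariate network $g\ge0$ of width $N$ and depth $L$ satisfies $g(x_i)\ge1$ for all $i$, and vanishes at each $x\in\mathcal X$ with $\min_i|x-x_i|\ge3/K$.*

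### 3.4 A comprehensive picture

| Lower bound | Design | Architectures | Minimizers | Tuning | Moments |
|---|---|---|---|---|---|
| FGZ, Theorem 4.1 | uniform | $N,L\ge c$ | one approximate | fixed $(\tau,N,L)$ | $p\ge2$ |
| Theorem 3.1 | uniform | $\mathcal A_n(\Lambda,c)$ | all | fixed $(\tau,N,L)$ | $p>1$ |
| Theorem 3.2 | uniform | $\mathcal A_n(\Lambda,c)$ | all | all $(\ell,N,L)$ at once | $p>1$ |
| Theorem 3.3 | grid | $N,L\ge c$ | all | all $(\ell,N,L)$ at once | $p>1$ |

## 4 Conclusion

In the regimes above, the exponent in (1.1) is the best that empirical risk minimization over fully connected ReLU networks can achieve with any loss satisfying Condition 1. Exact optimization and data-driven tuning do not change it. Our results do not cover weight penalties or early stopping. Extending our argument to polynomial depth under the uniform design would require removing the $\log L$ from the leading term of Lemma 3.1.

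## A Proofs for Sections 3.1 and 3.2

The appendices use four published results.

- **(F1)** If a class of sets has growth function $\Pi$, the empirical measure of $m$ independent points satisfies $\mathbb P\{\sup_A|\mu_m(A)-\mu(A)|>\epsilon\}\le8\Pi(m)e^{-m\epsilon^2/32}$ (Devroye et al., 1996, Theorem 12.5).
- **(F2)** Consider $m$ polynomials of degree at most $D$ in $W$ variables, where $m\ge W\ge2$. The sets on which their sign vector in $\{-,0,+\}^m$ is constant have at most $(50Dm/W)^W$ connected components in total (Matoušek, 2002, Theorem 6.2.1).
- **(F3)** For $N\ge8$, a continuous piecewise linear function on $[0,1]$ with at most $(N-2)\lfloor(N-2)/6\rfloor$ breakpoints is a network of width $N$ and depth 2 (Daubechies et al., 2022, Theorem 3.1).
- **(F4)** Let $D\ge2$. Choose one point of $\{0,1/D,\dots,(D-1)/D\}$ in each of $(N'L')^2$ equal half-open subintervals of $[0,1)$. Some network equals 1 at the chosen points and 0 at the other grid points. Its width and depth can be taken to be $(CN',CL'\log D)$ or $(CN'\log D,CL')$ (FGZ, Theorem 4.5, with $d=1$, $u=0$, $\Delta_2=1/D$ and $\Delta_1$ small).

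### A.1 The good event

Write $O=\{i:\xi_i=1\}$ for the outliers, $k=|O|$, and $f_i=f(X_i)$. The other observations are inliers.

**Lemma A.1.** *Let a class of sets have growth function $\Pi$, and suppose that $H:=\log\Pi(n^6)+4\log n\le n^{3/2}$. Let $\mu$ and $q\in(0,1]$ be arbitrary. With probability at least $1-2n^{-3}$, for every set $A$ in the class, $j=\#\{i\in O:X_i\in A\}$ satisfies*

$$
j\log\frac{j}{eqn\{\mu(A)+n^{-2}\}}\le H,\qquad\text{and}\qquad j\le8qn\mu(A)+H.\tag{A.1}
$$

*Proof.* Draw $m=n^6$ independent points from $\mu$, and obtain $X_1,\dots,X_n$ from them by sampling without replacement. By (F1), $\mu_m(A)\le\mu(A)+n^{-2}$ for all $A$, except with probability $n^{-3}$.

Given the $m$ points, a fixed $A$ contains at least $j$ outliers with probability at most $\binom nj\{q\mu_m(A)\}^j\le\{eqn\mu_m(A)/j\}^j$. Take a union bound over the pairs of a trace and a value $j\le n$ for which this is below $e^{-H}$. It costs at most $n\Pi(m)e^{-H}=n^{-3}$ and proves the first inequality. The second follows by considering whether the logarithm exceeds 1. ∎

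From now on $H=\log\Pi_{N,L}(n^6)+4\log n$. By Lemma 3.1, with padding if $N<d$,

$$
H\le C(NL)^2\log n\le\Lambda^2(NL)^2\qquad\text{whenever } NL\le n.\tag{A.2}
$$

Under (3.2), let $\mathcal E$ be the event on which the following hold.

- **(a)** $|k-qn|\le\theta qn$.
- **(b)** For all $NL\le\sqrt n$, (A.1) holds for the sets $\{g>0\}$, $g\in\mathcal G(N,L)$. It holds both for the outliers and, with $q=1$, for the whole sample.
- **(c)** The first coordinates of the $X_i$ are distinct, and each interval $I$ contains at most $8n|I|+17\log n$ of them. With $\omega=\Lambda/(qn)$, each interval $[i\omega,(i+1)\omega)\subset[0,1]$ contains the first coordinate of an outlier.

Part (c) is required only for the uniform design. Chernoff's bound gives failure probability $2e^{-\Lambda^2/3}$ for (a). Lemma A.1 gives $4n^{-2}$ for (b) and $2n^{-3}$ for the interval counts. Some interval in (c) lacks an outlier with probability at most $ne^{-\Lambda}\le n^{1-e}$. Hence $\mathbb P(\mathcal E^c)\le1/(2n)$.

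For $f\in\mathcal F(N,L)$ and $0\le r<1$, part (b) applies to $\{f>r\}$ and $\{f<-r\}$. Integrating over levels gives

$$
\sum_{i\le n}|f_i|\le8n\|f\|_1+2H,\qquad
\sum_{i\in O}(f_i)_+\le8qn\|f\|_1+rH+\#\{i\in O:f_i>r\}.\tag{A.3}
$$

### A.2 Two deterministic lemmas

Both lemmas assume (3.2) and hold for any design. For an outlier, $|Y_i-t|\le1$, so $|\psi(Y_i,u)-s|\le2$ on $[-1,1]$. For an inlier, $|Y_i+b|\le\theta b$ and $0\le\ell(Y_i,u)-\ell(Y_i,Y_i)\le(u-Y_i)^2/2$.

**Lemma A.2.** *Let $f\in\mathcal S(\delta)$, and let $f^\circ\in\mathcal F(N,L)$ take values in $[0,1]$ on the sample. Then*

$$
\sum_{i\in O}(sf_i+2|f_i|)\ge(s-2)\sum_{i\in O}f_i^\circ-\#\{i\notin O:f_i^\circ\ne0\}-n(4b^2+\delta^2).
$$

*If $s\ge2$, the left side is at most $(s+2)\sum_O(f_i)_+$.*

*Proof.* Put $Z=\sum_O\ell(Y_i,0)+\sum_{O^c}\ell(Y_i,Y_i)$. The preceding bounds give

$$
n\hat{\mathcal R}(f)\ge Z-\sum_O(sf_i+2|f_i|),\qquad
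n\hat{\mathcal R}(f^\circ)\le Z-(s-2)\sum_Of_i^\circ+\sum_{O^c}\{(f_i^\circ)^2+4b^2\}.
$$

Combine these with $\hat{\mathcal R}(f)\le\hat{\mathcal R}(f^\circ)+\delta^2$. ∎

**Lemma A.3.** *Assume (a). Let $f\in\mathcal F(N,L)$ satisfy $n^{-1}\sum_i|f_i|\le18\theta b$. If $s\le t/4$ or $\sum_Of_i\ge\Lambda^{-6}qn/3$, then $f\notin\mathcal S(\theta b)$.*

*Proof.* Write $f=T_1g$ and $a=\Lambda^{-6}b/16$. The function

$$
f'=T_1\{(1+a)g-a\}=\max\{-1,\ f-a(1-f)\}
$$

belongs to $\mathcal F(N,L)$. The differences $\Delta_i=f_i-f_i'$ satisfy $0\le\Delta_i\le a(1-f_i)$ and $\Delta_i\ge a(1-2|f_i|)$. Since $\psi$ is Lipschitz,

$$
\hat{\mathcal R}(f')-\hat{\mathcal R}(f)\le\frac1n\sum_i\psi(Y_i,f_i)\Delta_i+2a^2 .
$$

For an inlier, $\psi(Y_i,f_i)\le Y_i+BY_i^2+|f_i|\le-(1-2\theta)b+|f_i|$. Hence $\psi(Y_i,f_i)\Delta_i\le-(1-2\theta)ab+4a|f_i|$. As $k/n\le\theta$, the inliers contribute at most $-(1-75\theta)ab$.

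The outliers contribute at most $(s+2)_+\,a\,(k-\sum_Of_i)/n$. If $s\le t/4$, this is at most $3ab/4$. Under the other hypothesis it is at most $(1+2/t)(1+\theta-\Lambda^{-6}/3)ab$. In both cases,

$$
\hat{\mathcal R}(f')-\hat{\mathcal R}(f)\le-\Lambda^{-6}ab/4+2a^2=-2a^2<-\theta^2b^2.\qquad∎
$$

### A.3 Proof of Proposition 3.1

Let $0\le\phi\le1$ be smooth, supported in $(0,1)^{d^*}$ and equal to 1 on $[1/4,3/4]^{d^*}$. For $\alpha\in\{\pm1\}^m$, indexed by $\{0,\dots,G-1\}^{d^*}$, put $f_\alpha(x)=h\sum_j\alpha_j\phi(Gx_{1:d^*}-j)$. These functions lie in $\mathcal C$ if $c_0$ is small.

Under either design, $GX_{1:d^*}=J+U$, where the index $J$ is uniform and independent of the offset $(U,X_{d^*+1:d})$. The event $U\in[1/4,3/4]^{d^*}$ has probability $2^{-d^*}$, and we condition on it.

Call $\alpha$ *approximable* if some $f$ in the stated range has $\|f-f_\alpha\|_2<2^{-d^*-2}h$. For such an $f$, the events $\{f(X)>0\}$ and $\{\alpha_J=1\}$ disagree with conditional probability at most $1/8$. By Markov's inequality, with probability at least $1/2$ over the offset, they disagree for at most $m/4$ indices.

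By averaging, one offset works for at least half of the approximable vectors. A Hamming ball of radius $m/4$ has at most $2^me^{-m/8}$ points. So the number of approximable vectors is at most

$$
2\cdot2^me^{-m/8}\sum_{(NL)^2\le\Lambda^{-2}m}\Pi_{N,L}(m)\le2^{m+1}m\exp\big(-m/8+Cm\Lambda^{-2}\log n\big).
$$

We may assume $m\ge\Lambda^2$, and then this is less than $2^m$. ∎

### A.4 Proof of Proposition 3.2

We work on $\mathcal E$. Constants may depend on $\zeta$ but not on $c_1$.

**Step 1. Matching the leading terms.** Put $\eta=\log\Lambda/\log n\le1/c_1$. The quantities $1/L$, $1/\Lambda$, $\log L/\log N$ and $\log\log N/\log N$ are all $O(\eta)$. For large $c_1$, Lemma 3.2 applies. We use it with $K=\lceil\Lambda^3/b\rceil$, which is at most $n$ by (3.2).

With $H_0=\frac12(NL)^2\log N$, Lemmas 3.1 and 3.2 give $H\le(1+C\eta)H_0$ and $Q\log K\ge(1-C\eta)H_0$. Therefore

$$
H\le(1+C\eta)\,Q\log K,\qquad \zeta nV/4\le Q\le\Lambda nV.\tag{A.4}
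$$

**Step 2. A competitor.** We have $Q\omega\le\Lambda^2V/q\le1$. By (c), we can select an outlier in each of the first $Q$ intervals of length $\omega$. Apply Lemma 3.2 to the first coordinates divided by $\omega$, and truncate the network to obtain $f^\circ$.

This function equals 1 at the selected outliers. On the sample it vanishes outside $Q$ intervals of length $6\omega/K$. By (c), each of these contains at most $48t\Lambda^{-2}+17\log n\le t/(8\Lambda)$ observations. Also $n(4b^2+\delta^2)\le5\Lambda^{-3}nVt\le Qt/(8\Lambda)$. Since $s>t/4$, Lemma A.2 yields

$$
\sum_O(f_i)_+\ge\frac{s-2-s/\Lambda}{s+2}\,Q\ge(1-2/\Lambda)Q .
$$

**Step 3. Nearly $Q$ outliers lie in one level set.** Let $r=\Lambda^{-3}$ and $j=\#\{i\in O:f_i>r\}$. By (A.4), $rH\le Q/\Lambda$.

If $8qn\|f\|_1>Q/\Lambda$, then $\|f\|_2\ge\zeta V/(32\Lambda q)$. Since $V/q=Vt/b\ge\Lambda^{3/2}\sqrt{Vt}$, the claim follows. Otherwise (A.3) gives $j\ge(1-4/\Lambda)Q$.

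**Step 4. That level set is large.** By (A.4) and $K\le n$,

$$
H/j\le(1+C\eta)\log K\le\log K+C\log\Lambda .
$$

The first inequality in (A.1), together with $K\le2\Lambda^3/(qt)$, now gives

$$
\mu\{f>r\}+n^{-2}\ge\frac{j}{eqnK\Lambda^{C}}\ge\Lambda^{-C'}Vt .
$$

Because $Vt\ge1/n$ and $\Lambda\le n^{1/c_1}$, the term $n^{-2}$ is at most half of the right side when $c_1$ is large. Finally, $\|f\|_2^2\ge r^2\mu\{f>r\}$. ∎

### A.5 Proof of Proposition 3.3

We work on $\mathcal E$ and take $f\in\mathcal S(\theta b)$.

*Case 1: $N^2\ge\Lambda qn$.* A piecewise linear function of the first coordinate with at most $3k$ breakpoints can equal $-b$ at all inliers and minimize $\ell(Y_i,\cdot)$ over $[-1,1]$ at each outlier. By (F3) it belongs to $\mathcal F(N,L)$. Comparing $f$ with it and using Condition 1, we get

$$
\sum_{i\notin O}(f_i-Y_i)^2\le\tfrac32Bn\theta^2b^2 .
$$

Thus at most $24B\theta^2n$ inliers have $f_i\ge-b/2$, and $\{f<-b/2\}$ contains at least $n/2$ observations. By (A.2), $H\le n/4$. Part (b) then gives $\mu\{f<-b/2\}\ge1/32$, so $\|f\|_2\ge b/12$.

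*Case 2: $N^2<\Lambda qn$.* Suppose that $\|f\|_2<2\theta b$. Here $H\le\Lambda^5qn\le\theta bn$, so (A.3) gives $n^{-1}\sum_i|f_i|\le18\theta b$. If $s\le t/4$, this contradicts Lemma A.3.

Otherwise $V>\Lambda^{-3}q$, so $N^2>\Lambda^{-5}qn$. By (F3), some $f^\circ\in\mathcal F(N,L)$ equals 1 at $Q=\lceil\Lambda^{-6}qn\rceil$ outliers and 0 at all other observations. Lemma A.2 gives $s\sum_Of_i\ge(s-2)Q-36\theta bn-5nb^2$. Dividing by $s>t/4$,

$$
\sum_Of_i\ge Q/2-(144\theta+20b)qn\ge\Lambda^{-6}qn/3 .
$$

This again contradicts Lemma A.3. ∎

### A.6 Proof of Theorem 3.1

We distinguish which term in (3.1) is largest. In each case $c$ is taken large enough.

*Case 1: the first term.* Apply Proposition 3.1 with $G=\lceil(\Lambda NL)^{2/d^*}\rceil$ and any admissible noise.

*Case 2: the second term.* Comparing it with the third shows that $\tau\le V^{-1/(2p-1)}\le n^{1/(2p-1)}$. Take $f_0=0$, $t=\Lambda^A\tau$ and $q=t^{-p}/2$, where $A=12\vee\{8/(p-1)\}$. Then $qn\ge\Lambda^{-Ap}n^{(p-1)/(2p-1)}/2$, and (3.2) holds. Since $s=\tau\le t/4$ and $\delta\le\theta b$, Proposition 3.3 gives the claim.

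*Case 3: the third term.* Now $\tau\ge V^{-1/(2p-1)}$ and $(NL)^{-4\gamma}\le V^{\nu^\dagger}$. Since $L\le n^{1/c}$, the second inequality implies $N\ge n^\zeta$ with $\zeta=\nu^\dagger/(8\gamma+4\nu^\dagger)$.

Take $f_0=0$, $q=\Lambda^3V$ and $t=\tau\wedge(2q)^{-1/p}$. The bounds $V\le\Lambda^{-c}$, $b\le q^{1-1/p}$ and $qn\ge N^2$ give (3.2). Moreover,

$$
s=t,\qquad b^2=b\Lambda^3Vt\le\Lambda^{-3}Vt,\qquad t\ge\Lambda^{-4}(\tau\wedge V^{-1/p}).
$$

Proposition 3.2 gives the claim. ∎

### A.7 Proof of Theorem 3.2

Put $t=\delta_n^{-1/(p-1)}$, $q=t^{-p}/2$ and $m_0=\delta_n^{-1/\gamma}$. By (1.1),

$$
b=\delta_n/2,\qquad m_0t/n=\delta_n^2,\qquad qn=m_0/(2\delta_n).\tag{A.5}
$$

Define $\zeta$ by $m_0=n^{2\zeta}$, and take $c_1$ from Proposition 3.2. Let $A=6\vee\{(8+c_1)/\gamma\}$ and $G=\lceil(\Lambda^Am_0)^{1/d^*}\rceil$. Take $f_0$ and $h$ from Proposition 3.1. Then $h\asymp\Lambda^{-A\gamma}\delta_n$ and $h\le\Lambda^{-8-c_1}\delta_n$.

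The quantities $t$, $1/b$ and $qn$ grow as positive powers of $n$. So for large $c$ we have (3.2) and $G^{d^*}\le n^2$. It suffices to show that, on $\mathcal E$, every $f\in\mathcal S(h)$ has $\|f-f_0\|_2\ge2^{-d^*-2}h$.

If $(NL)^2\le\Lambda^4m_0$, this is Proposition 3.1. Otherwise $N\ge n^\zeta$ and $Vt\ge\Lambda^4\delta_n^2$, and there are two possibilities.

- If $s\le t/4$ or $V>\Lambda^{-3}q$, Proposition 3.3 gives $\|f\|_2\ge2\theta b\ge2h$.
- If neither holds, Proposition 3.2 gives $\|f\|_2\ge\Lambda^{-c_1/2}\delta_n\ge2h$.

Since $\|f_0\|_\infty\le h$, both imply $\|f-f_0\|_2\ge h$. ∎

### A.8 Proof of Theorem 3.3

**Step 1. The distribution.** Let $\Lambda=e\log n$, and keep $t,q,m_0,G,h$ from Section A.7. Use the coarsest grid design of order $G$ that has $D\ge\Lambda n/t$ atoms, and take $f_0$ from Proposition 3.1. Since $n/t=m_0\delta_n^{-2}\gg G^{d^*}$, we have $D\le2^{d^*}\Lambda n/t\le n$. Number the atoms lexicographically. The number of an atom is an affine function of its position.

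With probability at least $1-1/n$, parts (a) and (b) hold together with the following:

- each atom carries at most $2n/D$ observations and at most $\Lambda$ outliers;
- each run of $\lceil\Lambda D/(qn)\rceil$ consecutive atoms carries an outlier.

The first property follows from Chernoff's bound, because $n/D$ grows polynomially and $qn/D\le1$. The second fails with probability at most $De^{-\Lambda}$.

As in Section A.7, it suffices to prove $\|f\|_2\ge2h$ for $f\in\mathcal S(h)$ when $(NL)^2>\Lambda^4m_0$. If $s\le t/4$, this follows from Lemma A.3, because now $n^{-1}\sum_i|f_i|\le2\|f\|_1$ for every function. So assume $s>t/4$.

**Step 2. A competitor.** Put $S=(NL)^2\wedge qn$, so that $S\ge\Lambda^4m_0$. The network in (F4) fits inside $\mathcal G(N,L)$ for some $N',L'$ with $N'L'\ge NL/(C\log n)$. Decreasing $N'$ or $L'$ one unit at a time if necessary, we obtain $Q=(N'L')^2$ with

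$$
\Lambda m_0\le\Lambda^{-3}S\le Q\le\Lambda^{-2}qn .
$$

Each of the $Q$ subintervals in (F4) then contains an atom that carries an outlier. Let $f^\circ$ equal 1 at one such atom in each subinterval and 0 at all other atoms. It is nonzero at no more than $2Qt/\Lambda$ observations. By (A.5), $5nb^2\le2Qt/\Lambda$. Lemma A.2 therefore gives $\sum_O(f_i)_+\ge Q/2$.

**Step 3. Conclusion.** The second inequality in (A.3) holds with $\Lambda^2S$ in place of $H$. This follows from (A.2) if $(NL)^2\le qn$, and from $k\le2qn$ otherwise. Taking $r=\Lambda^{-6}$, we find that $8qn\|f\|_1\ge Q/8$ or $\#\{i\in O:f_i>r\}\ge Q/4$.

In the first case, (A.5) gives $\|f\|_2\ge\Lambda\delta_n/32$. In the second, $f>r$ on at least $Q/(4\Lambda)\ge m_0/4$ atoms, so

$$
\|f\|_2^2\ge r^2m_0/(4D)\ge\Lambda^{-14}\delta_n^2 .
$$

In both cases $\|f\|_2\ge2h$. ∎

## B Proofs for Section 3.3

### B.1 Proof of Lemma 3.1

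We first reduce to $W$ inputs, following an idea of Warren (1968); see also Anthony and Bartlett (1999, Chapter 7). We then count layer by layer, as in Bartlett et al. (2019).

After adding dummy variables, the parameter $\vartheta$ lies in $\mathbb R^W$, and the first $l$ layers use $W_l=lN(N+1)$ coordinates. Let $F_i(\vartheta)$ be the output at the $i$-th of $m$ fixed inputs.

**Step 1. Reduction to $W$ inputs.** By lowering the output bias slightly, each trace can be realized with all $F_i\ne0$. So if $\epsilon_1,\dots,\epsilon_m>0$ are small, each realized sign vector $\alpha$ has a nonempty set

$$
K_\alpha=\{\vartheta:\alpha_iF_i(\vartheta)\ge\epsilon_i\text{ for all }i\}.
$$

A locally Lipschitz map from $\mathbb R^W$ to $\mathbb R^{W+1}$ has a null image. Hence, for generic $\epsilon$, no $\vartheta$ satisfies more than $W$ of the equations $|F_i|=\epsilon_i$.

Choose a point of $K_\alpha$ whose set $I$ of tight constraints is as large as possible. Let $Z$ be its connected component in $\{F_i=\alpha_i\epsilon_i,\ i\in I\}$. By maximality, all other constraints are strict on $Z\cap K_\alpha$. This set is therefore open and closed in $Z$, so $Z\subset K_\alpha$. Consequently $(I,\alpha_I,Z)$ determines $\alpha$. There are at most $(2m+1)^W$ choices of $(I,\alpha_I)$.

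**Step 2. Counting components.** Fix $(I,\alpha_I)$. A *pattern* records the signs of all hidden pre-activations at the inputs in $I$. Given the pattern of the earlier layers, the pre-activations in layer $l$ are at most $WN$ polynomials of degree at most $l$ in $W_l$ variables. By (F2), the number of patterns is at most

$$
\prod_{l=1}^L(50\,l\,WN/W_l)^{W_l}=\{50N(L+1)\}^{WL/2}.
$$

The parameters that have a given pattern and solve the equations indexed by $I$ realize one sign vector of at most $W(NL+1)$ polynomials of degree at most $L+1$. By (F2), they form at most $\{50(L+1)(NL+1)\}^W$ components. Multiplying the three counts proves the lemma. ∎

### B.2 Proof of Lemma 3.2

Let $J=L-15$ and $\operatorname{saw}(z)=\operatorname{dist}(z,2\mathbb Z)$. For each positive integer $R$ we have $\operatorname{saw}(R\operatorname{saw}(z))=\operatorname{saw}(Rz)$. On $[0,1]$, the map $z\mapsto\operatorname{saw}(Rz)$ is a linear combination of $R$ neurons. A nonnegative number can be carried through a layer by one neuron.

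**Step 1. Encoding.** List the integer pairs $(j,a)$ with $1\le j\le J$ and $0\le a\le j\log R/\log K$. Their number $P$ satisfies

$$
\frac{J^2\log R}{2\log K}\le P\le J(1+J\log_2R)\le M .
$$

Thus $Q\le M^2P$. Each index $i<Q$ can be written uniquely as $i=(\pi M+u-1)M+v-1$ with $0\le\pi<P$ and $1\le u,v\le M$. We give it the address $(u,v,j,a)$, where $(j,a)$ is the pair numbered $\pi$, and the digit $d_i=\lfloor K(x_i-i)\rfloor$.

The map $z\mapsto\operatorname{saw}(Kz)$ sends each of the $K$ equal subintervals of $[0,1]$ onto $[0,1]$. By backward induction on $a$, there are numbers $z_{u,v,j}\in[0,1]$ such that

$$
\operatorname{saw}(K^az_{u,v,j})\in[d_i/K,(d_i+1)/K]\quad\text{whenever $i$ has address }(u,v,j,a).\tag{B.1}
$$

**Step 2. Computing the address (10 layers).** One layer computes $x'=\min(x,Q-1/2)$. Let $i=\lfloor x'\rfloor$. The numbers $\pi$, $u-1$ and $v-1$ come from three successive floor operations with arguments in $[0,M)$. On a finite set of such arguments, and for $\kappa$ large,

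$$
\lfloor z\rfloor=\sum_{e=1}^{M-1}\big\{\sigma(\kappa(z-e)+1)-\sigma(\kappa(z-e))\big\}.
$$

Each floor therefore takes two layers of at most $M$ neurons, besides the carried values.

Any function on $M$ consecutive integers is an affine combination of $M$ fixed neurons. So three more layers give $u^2$, $v^2$ and $(j,\lambda)$, where $\lambda=K^aR^{-j}\in(0,1]$. From here on we carry the eight numbers $x,i,u,u^2,v,v^2,j,\lambda$.

**Step 3. Reading the digit ($J+3$ layers).** Label these layers $l=J+2,J+1,\dots,0$, in this order. Define

$$
\lambda_l=\lambda\,1\{l=j+1\},\qquad \chi_l=u\,1\{l=j+1\}+v\,1\{l=j\}.
$$

For an integer $e$ and $0\le w\le M^2$,

$$
w\,1\{j\le e\}=\sigma\big(w+M^2(e-j)\big)-\sigma\big(M^2(e-j)\big),
$$

so a product $w\,1\{j=e\}$ takes four neurons. The quantities $\lambda_l,\lambda_{l+1},\chi_l,\chi_l^2$ involve six such products of carried values. They are therefore linear in 24 neurons, which we place in layer $l+1$.

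Set all unspecified $z_{u,v,l}$ to zero, and let $h_{J+2,\cdot}=0$ and $r_{J+2}=0$. For $l\le J+1$, layer $l$ uses $M+R$ further neurons to compute

$$
h_{l,e}=\sigma\Big(\lambda_l+\sum_{e'=1}^Mz_{e',e,l}\,h_{l+1,e'}-(e-\chi_l)^2\Big)\quad(1\le e\le M),
$$

$$
r_l=\operatorname{saw}\Big(R\Big[r_{l+1}+\sum_eh_{l+1,e}-\lambda_{l+1}\Big]\Big).
$$

The term $(e-\chi_l)^2$ is affine in $(\chi_l,\chi_l^2)$, and it is at least 1 unless $e=\chi_l$. Since $\lambda$ and the stored numbers lie in $[0,1]$, induction shows that all $h_{l,e}$ vanish except

$$
h_{j+1,u}=\lambda,\qquad h_{j,v}=\lambda z_{u,v,j}.
$$

The bracket defining $r_l$ is thus 0 for $l\ge j$, equals $\lambda z_{u,v,j}$ for $l=j-1$, and equals $r_{l+1}$ afterwards. It always lies in $[0,1]$. Hence

$$
r_0=\operatorname{saw}(R^j\lambda z_{u,v,j})=\operatorname{saw}(K^az_{u,v,j}),
$$

and (B.1) gives $|i+r_0-x_i|\le1/K$.

**Step 4. The spike (2 layers).** Output $g(x)=\sigma(2-K|x-i-r_0|)$. Then $g(x_i)\ge1$. For $x\in\mathcal X$, the inequality $g(x)>0$ forces $|x-x_i|<3/K$. The width is $M+R+24+8=N$, and the depth is $10+(J+3)+2=L$. ∎
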